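\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\textbf{The Exact Rate of ADMM-Based Filtering over DNAs:\\ Tuning to a Known Iteration Budget}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributed filter of Kalogerias and Petropulu for Gaussian Hidden Markov Models (HMMs). It runs $n$ consensus steps of the Alternating Direction Method of Multipliers (ADMM) per measurement, with a constant penalty and a constant symmetric stochastic weight matrix. Their optimal tuning converges at rate $(1+\kappa)/2$, where $\kappa$ depends only on the graph. We show that, on every connected graph of diameter at least three, the best rate for parameters chosen with knowledge of $n$ is exactly $(1+\kappa^2)/2$. In the high-accuracy limit, this saves up to half of the iterations, and no tuning saves more. We also find the exact exponential trade-off between the error and the precision of the weights, and extend both results to an explicit range of relaxation parameters. If the sensors may rescale their inputs by one common gain, a finite $n$ makes the filter exact for every model and horizon. With such a gain, and a penalty that may grow with the required accuracy, the least $n$ that serves all horizons and accuracies is of order $1/r$, with high probability, on large random geometric graphs of fixed radius $r\le1/2$.
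\end{abstract}

\noindent\textbf{Keywords.} Nonlinear Filtering, Hidden Markov Models, ADMM, Average Consensus, Lower Bounds, Inverse Eigenvalue Problems.

\section{Introduction}

In a Distributed Network of Agents (DNA), sensors track a common hidden process without a fusion center. When the measurements are conditionally independent, the global log-likelihood is a sum of local terms. Each sensor can then imitate the centralized filter by running average consensus between measurements \cite{Hlinka,Battistelli}. With a single exchange per measurement, the available guarantees leave a gap to the centralized posterior \cite{Kayaalp}, so one would like to know how many exchanges a given accuracy requires.

Kalogerias and Petropulu \cite{KP} gave a sufficient number for finite Markov chains observed in Gaussian noise. Their scheme uses the ADMM averaging method of \cite{Erseghe}, which has a scalar penalty and a symmetric stochastic weight matrix. They choose both to minimize the second largest eigenvalue modulus of the iteration. If $\lambda_*>0$ is the smallest second eigenvalue of an admissible weight matrix, the resulting rate is
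\begin{equation}\label{eq:kappa}
\rho=\frac{1+\kappa}{2},\qquad\text{where}\quad \kappa\triangleq\frac{\lambda_*}{1+\sqrt{1-\lambda_*^2}}.
\end{equation}
With $\tau=1/\log(1/\rho)$, they prove that roughly $\tau NT\log(ST/\varepsilon)$ steps keep all $S$ local posteriors within $\varepsilon$ of the centralized one up to time $T$. Here $N$ is the total dimension of the measurements. Their theorem also shows that about $\tau$ further steps reduce the error bound by a factor $e$. Tuning rules for relaxed versions of the ADMM likewise minimize a spectral radius \cite{Teixeira,FB}.

In this paper, we ask how much the same recursion can achieve under any tuning. The filter of \cite{KP} uses one number of steps $n$ at all times, and its guarantee concerns only the output of step $n$. The parameters may therefore depend on $n$. Our contributions are as follows. The first two assume $\lambda_*>0$, which holds whenever the diameter is at least three.

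1) We show that the best error after $n$ steps is $\big((1+\kappa^2)/2+o(1)\big)^n$ on each fixed connected graph. Oscillating modes can all be made to vanish at step $n$, and we prove that the remaining modes impose this rate. It follows that the least number of steps for uniform $\varepsilon$-stability is, in the worst case and as $\varepsilon\to0$, smaller than $\tau\log(1/\varepsilon)$ by an explicit factor. This factor tends to $2$ as $\lambda_*\to1$.

2) We determine the precision that this requires. If the weights are accurate only to within $\beta^n$, with $\beta<1$, the best worst-case rate is $\max\{(1+\kappa^2)/2,\ \beta\rho\}$. Thus the rate of \cite{KP} is optimal among tunings that tolerate subexponentially small errors. The lower bound extends to every relaxation parameter, and it is attained on an explicit range of them.

3) We allow the sensors to multiply their inputs by a common gain. The filter can then be made exact on every connected graph, for all large $n$. For the unrelaxed recursion and $\lambda_*>0$, a budget that serves every accuracy is at least $2\pi/\arccos\lambda_*$, and rings attain this bound. On the Random Geometric Graphs (RGGs) of \cite{KP}, with radius $r\le1/2$ fixed and $S\to\infty$, the least such budget lies between $1/r$ and $144/r$ with high probability. In these two examples the penalty grows with the required accuracy.

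Exact averaging in finite time is well known for other algorithms. It can be achieved with time-varying weights, either along a spanning tree or by factoring a minimal polynomial \cite{HJOV}, or by combining stored iterates \cite{SH}. On trees, it is also achieved by the primal-dual method of multipliers with edge-dependent penalties \cite{ZKH}. In minimal-polynomial methods, the polynomial is fitted to the matrix. Here the recursion of \cite{KP} dictates the polynomial, and we fit the matrix to it. For this we use the Jacobian method, developed for weighted Laplacians by Catral, Fallat, Gupta and Lin \cite{CFGL}. Colla and Hendrickx \cite{CH} observed that spectrally optimal weights need not optimize the worst-case performance of distributed optimization methods. We know of no earlier determination of the optimal rate for the present problem.

Section 2 describes the model and solves the recursion. Section 3 determines the optimal consensus rate, and Section 4 applies it to the filter. Section 5 gives an example and discusses limitations, and Section 6 concludes.

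\textit{Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, and $J\triangleq\mathbf{1}\mathbf{1}^{T}/S$. The \emph{nontrivial} eigenvalues $\lambda_2(W)\ge\dots\ge\lambda_S(W)$ of a symmetric stochastic matrix $W$ are those on $\mathbf{1}^\perp$. For a polynomial $F$, we write $F[a,b]\triangleq(F(a)-F(b))/(a-b)$ and $F[a,a]\triangleq F'(a)$.

\section{System Model \& Preliminaries}

\subsection{HMMs over DNAs}

The $S$ sensors form a connected undirected graph. A Markov chain $X_t$ has a finite state space and a known law. Given the chain, the measurements $y_t^i\sim\mathcal{N}(\mu_t^i(X_t),\Sigma_t^i(X_t))$ are independent across sensors $i$ and times $t$, and have total dimension $N\ge S$ at each time. As in \cite{KP}, all covariance eigenvalues lie in $[\lambda_{inf},\lambda_{sup}]$, with $\lambda_{inf}\ge e$, and the stacked means have norm at most $\mu_{sup}$.

For each state $x$, sensor $i$ forms
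\[
\theta_t^i(x)\triangleq S\Big[(y_t^i-\mu_t^i(x))^T\Sigma_t^i(x)^{-1}(y_t^i-\mu_t^i(x))+\log\det\Sigma_t^i(x)\Big].
\]
Let $\theta_t(x)\in\mathbb{R}^S$ collect these numbers. The centralized posterior $\pi_t$ is given by the Bayes recursion with likelihood $\exp(-\frac12(J\theta_t(x))_k)$, which does not depend on $k$. A linear consensus scheme replaces $J$ by a matrix $\Phi$, and we write $\widetilde\pi_t^k$ for the resulting posterior at sensor $k$. Put
\[
\Delta_T(\Phi)\triangleq\max_{k}\max_{0\le t\le T}\|\pi_t-\widetilde\pi_t^k\|_1 .
\]
Fix $C\ge1$. Following \cite{KP}, we call the filter \emph{uniformly $\varepsilon$-stable} if $\Delta_T(\Phi)\le\varepsilon$ with probability at least $1-(T+1)^{1-CN}e^{-CN}$.

Let $\fS$ be the set of symmetric stochastic matrices whose off-diagonal entries vanish outside the edges of the graph, and let $\lambda_*\triangleq\min_{W\in\fS}\lambda_2(W)<1$.

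\medskip\noindent\textbf{Assumption: (Positive Second Eigenvalue)} Except in Lemma \ref{lem:place} and Theorem \ref{thm:exact}, which do not need it, we assume $\lambda_*>0$.\medskip

This holds if the diameter is at least three. Indeed, if $\lambda_2(W)\le0$, then $J-W$ is positive semidefinite. For nonadjacent $k,l$, its quadratic form at $e_k-e_l$ is $-W_{kk}-W_{ll}\le0$, so that vector lies in its kernel. Rows $k$ and $l$ of $W$ then coincide, and $k,l$ have a common neighbor.

\subsection{The ADMM Recursion}

We encode the penalty $\epsilon>0$ as $q\triangleq\epsilon/(1+\epsilon)\in(0,1)$, and call $(q,W)\in(0,1)\times\fS$ a \emph{tuning}. We also fix a relaxation parameter $\omega\in(0,1]$. In edge variables (cf.\ \cite{Bastianello}), the ADMM with input $\theta\in\mathbb{R}^S$ starts from $\zeta(1)=0$ and iterates
\begin{equation}\label{eq:admm}
\begin{aligned}
\vartheta_k(n)&=(1-q)\theta_k+q\sum_lW_{kl}\,\zeta_{kl}(n),\\
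\zeta_{kl}(n+1)&=(1-\omega)\zeta_{kl}(n)+\omega\big(2\vartheta_l(n)-\zeta_{lk}(n)\big).
\end{aligned}
\end{equation}
Write $\vartheta(n)=\Phi_n(q,W)\theta$. For $\lambda\in[-1,1]$, let $w_\pm$ be the roots of
\[
\chi(w)\triangleq w^2-2q\lambda w+2q-1,
\]
and define
\[
z(w)\triangleq1-\omega+\omega w,\qquad F_n(w)\triangleq(1+w)z(w)^{n-1},\qquad u_n(\lambda)\triangleq F_n[w_+,w_-].
\]

\begin{lem}\textbf{\textup{(Solution of the Recursion)}}\label{lem:poly}
The function $u_n$ is a polynomial in $(q,\lambda)$, of degree at most $n-1$ in $\lambda$, and
\begin{equation}\label{eq:phi}
\Phi_n(q,W)=(1-q)\,u_n(W),\qquad (1-q)\,u_n(1)=1-q\,z(2q-1)^{n-1}.
\end{equation}
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:poly}] See Appendix A.\end{proof}

For $\omega=1/2$, the numbers $z_\pm\triangleq z(w_\pm)$ satisfy
\begin{equation}\label{eq:half}
z_++z_-=1+q\lambda,\qquad z_+z_-=\frac{q(1+\lambda)}2,\qquad u_n(\lambda)=\sum_{j=0}^{n-1}z_+^jz_-^{n-1-j}.
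\end{equation}
Hence $\vartheta(n+1)=(I+qW)\vartheta(n)-\frac q2(I+W)\vartheta(n-1)$, with $\vartheta(0)=0$ and $\vartheta(1)=(1-q)\theta$. This is exactly the scheme of \cite{KP}.

Since $\chi(\pm1)=2q(1\mp\lambda)\ge0$ and $|q\lambda|\le1$, real roots of $\chi$ lie in $[-1,1]$. The roots are nonreal exactly when $q>1/2$ and $|\lambda|<\lambda_q$, where
\[
\kappa_q\triangleq\sqrt{2q-1},\qquad \lambda_q\triangleq\frac{\kappa_q}{q}=\frac{2\kappa_q}{1+\kappa_q^2}.
\]
In that case $w_+=w=\kappa_qe^{i\psi}$, with $\psi\in(0,\pi)$ and $\cos\psi=\lambda/\lambda_q$, and
\begin{equation}\label{eq:osc}
u_n(\lambda)=\frac{|1+w|\,|z(w)|^{n-1}}{\operatorname{Im}w}\,\sin A_n,\qquad A_n\triangleq\arg(1+w)+(n-1)\arg z(w).
\end{equation}
Both arguments are taken in $(0,\pi)$. The threshold $\lambda_q$ increases with $q$. It equals $\lambda_*$ at $q_*\triangleq(1+\kappa^2)/2$, where $\kappa_q=\kappa=q_*\lambda_*$. This is the penalty chosen in \cite{KP}.

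\section{Tuning the ADMM to a Known Budget}

For a tolerance $\eta\in[0,1]$ on the weights, the best error that can be guaranteed at step $n$ is
\[
e_n(\eta)\triangleq\inf_{(q,W)}\ \max\Big\{\|\Phi_n(q,W')-J\|:\ W'\in\fS,\ \max_{k,l}|W'_{kl}-W_{kl}|\le\eta\Big\}.
\]
It is governed by the two rates
\[
\rho\triangleq z(\kappa)\qquad\text{and}\qquad\sigma\triangleq z(\kappa^2),
\]
which satisfy $0<\sigma<\rho<1$. For $\omega=1/2$, $\rho$ is the rate \eqref{eq:kappa}, and $\sigma=(1+\kappa^2)/2$.

\begin{thm}\textbf{\textup{(Lower Bound for Every Tuning)}}\label{thm:lower}
There is $c>0$, depending only on $\lambda_*\in(0,1)$, such that for all $\omega\in(0,1]$, $n\ge1$ and $\eta\in[0,1]$,
\[
e_n(\eta)\ge c\,\max\{\sigma^n,\ \eta\rho^n\}.
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a tuning $(q,W)$, and let $E$ be the maximum in the definition of $e_n(\eta)$. Testing on $\mathbf{1}$ and using \eqref{eq:phi} gives
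\begin{equation}\label{eq:const}
E\ge q\,|z(2q-1)|^{n-1}.
\end{equation}
If $2q-1\ge\kappa$, then $E\ge\rho^n/2$, which suffices. So assume $2q-1<\kappa$, and hence $1-q>(1-\kappa)/2$.

For $s\in[0,\eta]$, the matrix $(1-s)W+sI$ is an allowed perturbation. It has the nontrivial eigenvalue
\[
\lambda(s)\triangleq\lambda_2(W)+s(1-\lambda_2(W))\ge\lambda_*,
\]
so $E\ge(1-q)|u_n(\lambda(s))|$. There are two cases.

\textit{Suppose that the roots are real at some $\lambda=\lambda(s)$}, with $w_+\ge w_-$. We claim that $w_+\ge\kappa$. If $q\ge q_*$, this holds because the roots have positive sum and product at least $\kappa^2$. If $q<q_*$, it holds because
\[
\chi(\kappa)=\kappa^2-1+2q(1-\lambda\kappa)\le\kappa^2-1+2q_*(1-\lambda_*\kappa)=0.
\]
Since $z(w_+)+z(w_-)>0$, we have $|z(w_-)|\le z(w_+)$, and so $(z^{n-1})[w_+,w_-]\ge0$. The product rule for divided differences gives
\[
u_n(\lambda)=z(w_+)^{n-1}+(1+w_-)\,(z^{n-1})[w_+,w_-]\ge\rho^{n-1}.
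\]
Thus $E\ge\frac12(1-\kappa)\rho^n$, which suffices.

\textit{Suppose that the roots are nonreal for every $s$.} Then $\lambda_*\le\lambda(s)<\lambda_q$, so $q>q_*$, and \eqref{eq:const} gives $E\ge\sigma^n/2$. In \eqref{eq:osc}, we have $\operatorname{Re}w=q\lambda(s)\ge\kappa$. Hence $|1+w|\ge1$ and $|z(w)|\ge\operatorname{Re}z(w)\ge\rho$, and therefore
\[
|u_n(\lambda(s))|\ge\rho^{n-1}|\sin A_n|.
\]
Because $\operatorname{Re}w>0$,
\[
\frac{dA_n}{d\psi}=\operatorname{Re}\frac{w}{1+w}+(n-1)\operatorname{Re}\frac{\omega w}{z(w)}\ge\frac{|w|^2}{|1+w|^2}\ge\frac{\kappa^2}{4}.
\]
Also $|d\psi/d\lambda|\ge1$. The values $\lambda(s)$ fill an interval of length at least $\eta(1-\lambda_q)$, and $1-\lambda_q\ge1-2\sqrt\kappa/(1+\kappa)>0$ because $\kappa_q^2<\kappa$. So $A_n$ covers an interval of length $c_1\eta$, where $c_1\in(0,1)$ depends only on $\kappa$. At some point of that interval, $|\sin A_n|\ge c_1\eta/\pi$. This proves the remaining bound.
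\end{proof}

To attain the lower bound, we move the eigenvalues of $W$ onto zeros of $u_n$.

\begin{lem}\textbf{\textup{(Eigenvalue Placement)}}\label{lem:place}
Fix $\omega\in(0,1]$, $q\in(1/2,1)$, $W^0\in\fS$ and $\delta>0$. There is $\delta'>0$ such that, for every sufficiently large $n$, some $W_n\in\fS$ has the following properties:
\begin{enumerate}
\item[(i)] $\|W_n-W^0\|<\delta$;
\item[(ii)] every nontrivial eigenvalue of $W_n$ is at distance at least $\delta'$ from $\pm\lambda_q$;
\item[(iii)] every nontrivial eigenvalue of $W_n$ in $(-\lambda_q,\lambda_q)$ is a zero of $u_n$.
\end{enumerate}
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:place}] See Appendix B.\end{proof}

We can now prove our main result. Its range of $\omega$ always contains $(0,2/3]$, so it covers the scheme of \cite{KP}.

\begin{thm}\textbf{\textup{(Exact Optimal Rate)}}\label{thm:rate}
Fix a connected graph with $\lambda_*>0$, and let $0<\omega\le2/(3-\kappa^2)$. If $\eta_n\to0$ and $\eta_n^{1/n}\to\beta\in[0,1]$, then
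\[
\lim_{n\to\infty}e_n(\eta_n)^{1/n}=\max\{\sigma,\ \beta\rho\}.
\]
In particular, $e_n(0)^{1/n}\to\sigma$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Theorem \ref{thm:lower} gives the lower bound. For the upper bound, fix $q>q_*$ and $W^0$ with $\lambda_2(W^0)=\lambda_*$. Take $W_n$ from Lemma \ref{lem:place}, with $\delta=\lambda_q-\lambda_*$. Each of its nontrivial eigenvalues is then either a zero of $u_n$ in $[-\lambda_q+\delta',\lambda_q-\delta']$, or at most $-\lambda_q-\delta'$.

Let $W'$ be an allowed perturbation of $W_n$. By Weyl's inequality on $\mathbf{1}^\perp$, the eigenvalues move by at most $S\eta_n$, which is less than $\delta'$ for large $n$. A divided difference is the average of the derivative along a segment. Since $|w_\pm|\le1$, it follows that
\begin{equation}\label{eq:ub}
|u_n(\lambda)|\le2n\max\{|z(w_+)|,|z(w_-)|\}^{n-2}\qquad(n\ge2).
\end{equation}

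If $\lambda\le-\lambda_q$, both roots lie in $[-1,0]$. There, $|z|\le\max\{2\omega-1,1-\omega\}\le\sigma$ by the condition on $\omega$. Hence $|u_n(\lambda)|\le2n\sigma^{n-2}$.

On $[-\lambda_q,\lambda_q]$, both roots have modulus $\kappa_q$, so \eqref{eq:ub} gives $|u_n|\le2n\,z(\kappa_q)^{n-2}$. Markov's inequality for polynomials then gives $|u_n'|\le2n^3z(\kappa_q)^{n-2}/\lambda_q$ on that interval. Every eigenvalue of $W'$ in the interval is within $S\eta_n$ of a zero of $u_n$ in it. Together with \eqref{eq:phi}, this yields
\[
e_n(\eta_n)\le\max\Big\{z(\kappa_q^2)^{n-1},\ \ 2n\sigma^{n-2},\ \ \frac{2Sn^3}{\lambda_q}\,\eta_n\,z(\kappa_q)^{n-2}\Big\}.
\]
Take $n$-th roots, let $n\to\infty$, and then let $q\downarrow q_*$.
\end{proof}

\begin{rem}
A tuning that does not depend on $n$ has $\limsup_n\|\Phi_n-J\|^{1/n}\ge\rho\ge\kappa$, for every $\omega$. This follows from the two cases in the proof of Theorem \ref{thm:lower}, since $\sin A_n\not\to0$ when $\arg z(w)\in(0,\pi)$ is fixed. At $\omega=2/(3-\kappa^2)$, on the other hand,
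\[
\sigma=\frac{1}{1+2\sqrt{1-\lambda_*^2}},
\]
which is less than $\kappa$ whenever $\lambda_*>1/\sqrt2$. On such graphs, tuning to the budget beats every fixed choice of penalty, weights and relaxation in \eqref{eq:admm}.
\end{rem}

A large enough penalty makes every nontrivial mode oscillate. Let $\lambda_{**}\triangleq\min_{W\in\fS}\max_{i\ge2}|\lambda_i(W)|$, which is less than one by connectivity.

\begin{thm}\textbf{\textup{(Exact Agreement)}}\label{thm:exact}
Fix any connected graph, $\omega\in(0,1]$, and $q\in(1/2,1)$ with $\lambda_q>\lambda_{**}$. For every sufficiently large $n$, there is $W_n\in\fS$ such that
\[
\Phi_n(q,W_n)=\big(1-q\,z(2q-1)^{n-1}\big)J.
\]
For $\omega=1/2$, the factor is $1-q^n$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Apply Lemma \ref{lem:place} to a matrix attaining $\lambda_{**}$, with $\delta=\lambda_q-\lambda_{**}$. Every nontrivial eigenvalue of $W_n$ is then a zero of $u_n$, and \eqref{eq:phi} gives the claim.
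\end{proof}

\section{Iteration Budgets for Uniform Stability}

From now on $\omega=1/2$, so that \eqref{eq:admm} is the recursion of \cite{KP}. The next lemma relates the consensus error to the filtering error in both directions. Its first part is a routine perturbation estimate.

\begin{lem}\textbf{\textup{(From Consensus to Filtering)}}\label{lem:filter}
(a) For every model and every matrix $\Phi$, with probability at least $1-(T+1)^{1-CN}e^{-CN}$,
\[
\Delta_T(\Phi)\le KCSN(T+1)(1+\log(T+1))\,\|\Phi-J\|,
\]
where $K$ depends only on $\lambda_{inf}$, $\lambda_{sup}$ and $\mu_{sup}$.

(b) There are an absolute constant $c_0>0$ and, for each $S$, a two-state model with identical scalar sensors such that, for every $\Phi$ and $T\ge0$,
\[
\Delta_T(\Phi)\ge c_0\min\{1,\|\Phi-J\|\}\qquad\text{with probability at least }3/4.
\]
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:filter}] See Appendix C.\end{proof}

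Define the time constant
\[
\tau_\sigma\triangleq\frac1{\log(1/\sigma)}=\frac{1}{\log\big(1+\sqrt{1-\lambda_*^2}\big)}.
\]
Since $\rho^2<\sigma<\rho$, we have $\tau/2<\tau_\sigma<\tau$. Moreover, $\tau_\sigma/\tau\to1/2$ as $\lambda_*\to1$.

\begin{thm}\textbf{\textup{(Minimal Number of Consensus Steps)}}\label{thm:filter}
Fix $T$, $C$ and a connected graph with $\lambda_*>0$.

(a) For every model, $n=(1+o(1))\,\tau_\sigma\log(1/\varepsilon)$ steps give uniform $\varepsilon$-stability as $\varepsilon\to0$, with a tuning that depends only on the graph and $n$.

(b) Consider the model of Lemma \ref{lem:filter}(b), and let $\varepsilon<c_0$. Under any tuning, uniform $\varepsilon$-stability requires $n\ge\tau_\sigma\log(c'/\varepsilon)$, where $c'>0$ depends only on $\lambda_*$. If it is to hold for all admissible weights within $\eta\in(0,1]$ of the nominal ones, it also requires $n\ge\tau\log(c'\eta/\varepsilon)$.
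\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:filter}]
Part (a) follows from Lemma \ref{lem:filter}(a) and $e_n(0)^{1/n}\to\sigma$. For (b), the permitted failure probability is at most $e^{-2}<3/4$. By Lemma \ref{lem:filter}(b), stability therefore forces $\|\Phi_n-J\|\le\varepsilon/c_0$. Theorem \ref{thm:lower} gives both bounds, with $c'=cc_0$.
\end{proof}

The obstruction \eqref{eq:const} is a known scalar factor, so it can be divided out. Suppose that each sensor multiplies $\theta_t^i(x)$ by a common \emph{gain} $g$. This only changes the constant $S$ in the definition of $\theta_t^i(x)$. With $g=1/(1-q^n)$, Theorem \ref{thm:exact} gives $g\Phi_n=J$. Every sensor then computes the centralized posterior exactly, for all models and at all times.

This leads us to define the \emph{universal budget}
\[
n_*\triangleq\min\Big\{n:\ \inf_{g,q,W}\|g\Phi_n(q,W)-J\|=0\Big\}<\infty .
\]
By Lemma \ref{lem:filter}, $n_*$ is the least $n$ such that, for every model, horizon and $\varepsilon$, some gain and tuning give uniform $\varepsilon$-stability. Let $Z_n\triangleq\{\cos(2\pi j/n):1\le j\le n/2\}$.

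\begin{thm}\textbf{\textup{(Bounds on the Universal Budget)}}\label{thm:universal}
On every connected graph with $\lambda_*>0$,
\[
n_*\ge\frac{2\pi}{\arccos\lambda_*}.
\]
Conversely, $n_*\le n$ if some $W\in\fS$ has all its nontrivial eigenvalues in $Z_n$. On the ring with $S\ge6$ sensors, both bounds give $n_*=S$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Let $n=n_*$. Along a sequence approaching the infimum, $u_n(\lambda_2(W))/u_n(1)\to0$, while $1\le u_n(1)\le n$. By compactness, $u_n(\lambda)=0$ for some $q\in[0,1]$ and $\lambda\in[\lambda_*,1]$.

If $z_\pm$ were real, \eqref{eq:half} would give $u_n(\lambda)>0$. So they are nonreal, with arguments $\pm\varphi$, where $0<\varphi<\pi/2$ and $\sin n\varphi=0$. In particular $\varphi\ge\pi/n$. Since
\[
1+q\lambda-\sqrt q\,(1+\lambda)=(1-\sqrt q)(1-\sqrt q\,\lambda)\ge0,
\]
we obtain
\[
\cos^2\varphi=\frac{(1+q\lambda)^2}{2q(1+\lambda)}\ge\frac{1+\lambda}2 .
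\]
Thus $\lambda_*\le\lambda\le\cos2\varphi$, and $\arccos\lambda_*\ge2\pi/n$.

For the converse, put $q=1$ and $\lambda=\cos2\varphi$ in \eqref{eq:half}. Then $z_\pm=e^{\pm i\varphi}\cos\varphi$, so $u_n$ vanishes on $Z_n$, while $u_n(1)=n$. By continuity,
\[
\frac{\Phi_n(q,W)}{1-q^n}=\frac{u_n(W)}{u_n(1)}\longrightarrow J\qquad\text{as }q\uparrow1.
\]

On the ring, the test vector $(e^{2\pi ik/S})_k$ shows that $\lambda_2(W)\ge\cos(2\pi/S)$ for every $W\in\fS$. The simple random walk attains this value, and its nontrivial eigenvalues lie in $Z_S$.
\end{proof}

As $\lambda_*\to1$, the lower bound is asymptotic to $\pi\tau$. Our last result concerns the network model of \cite{KP}.

\begin{thm}\textbf{\textup{(Universal Budget of an RGG)}}\label{thm:rgg}
Fix $r\in(0,1/2]$. Place $S$ sensors independently and uniformly in $[0,1]^2$, and join those at distance at most $r$. With probability tending to one as $S\to\infty$,
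\[
1/r\le n_*\le144/r.
\]
\end{thm}
\begin{proof}[Proof of Theorem \ref{thm:rgg}] See Appendix D.\end{proof}

\begin{rem}
Testing $W$ on the centered abscissae of the sensors gives $1-\lambda_*\le(6+o(1))r^2$, so $\tau$ is at least a constant multiple of $1/r$. Theorems \ref{thm:universal} and \ref{thm:rgg} therefore give $n_*=\Theta(\tau)$ in this regime. With a gain and a large enough penalty, the factor $NT\log(ST/\varepsilon)$ in the budget of \cite{KP} can be replaced by an absolute constant, while the factor $\tau$ is necessary.
\end{rem}

\section{Discussion \& A Numerical Example}

Consider a hub joined to five leaves. By convexity and symmetry, $\lambda_2$ is minimized by giving every edge weight $1/5$. The nontrivial eigenvalues are then $4/5$, four times, and $-1/5$. Thus $\kappa=1/2$, $\rho=3/4$ and $\sigma=5/8$.

Let $n=40$. The penalty $\epsilon=5/3$ of \cite{KP} produces a double root at $\lambda=4/5$, and the consensus error is
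\[
\tfrac38\cdot40\cdot(\tfrac34)^{39}\approx2.0\times10^{-4}.
\]
Now keep the weights, and choose $q\in(0,1)$ with $(1+0.8q)^2=3.6\,q\cos^2(\pi/40)$. This gives $q\approx0.63684$, or $\epsilon\approx1.7536$. By \eqref{eq:half}, $u_{40}(4/5)=0$. The mode $-1/5$ contributes less than $10^{-10}$, so the error is $q^{40}\approx1.4\times10^{-8}$. A change of about five percent in the penalty gains four digits.

Our results have several limitations. The tunings are designed offline from the whole graph. They rely on cancellation, and Theorem \ref{thm:lower} shows that the resulting need for precise weights is unavoidable. We give no explicit value of $n$ beyond which Theorems \ref{thm:rate} and \ref{thm:exact} take effect, and no explicit value of $S$ for Theorem \ref{thm:rgg}. For $\omega>2/(3-\kappa^2)$, we do not determine the exact rate. Finally, the lower bounds concern the family \eqref{eq:admm}. A protocol that aggregates along a spanning tree is exact after at most twice the radius of the graph \cite{HJOV}.

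\section{Conclusion}

We have determined how far tuning can improve the ADMM-based filter of \cite{KP} on a fixed graph with $\lambda_*>0$. Knowledge of the budget replaces $\kappa$ by $\kappa^2$ in the optimal rate $(1+\kappa)/2$, and no tuning does better. An input gain makes the filter exact after finitely many steps. On large RGGs of fixed radius, a gain and a large penalty reduce the budget to the order of the mixing time, which is optimal.

\section*{Appendix A: Proof of Lemma \ref{lem:poly}}

Let $a_k=\sum_lW_{kl}\zeta_{kl}$ and $b_k=\sum_lW_{kl}\zeta_{lk}$. Then $\vartheta=(1-q)\theta+qa$, and \eqref{eq:admm} gives the updates
\[
a\leftarrow(1-\omega)a+\omega(2W\vartheta-b),\qquad b\leftarrow(1-\omega)b+\omega(2\vartheta-a).
\]
The point $a=-b=-(1-q)\theta/q$ is fixed and has $\vartheta=0$. On an eigenspace of $W$ with eigenvalue $\lambda$, the deviation from this point is multiplied at each step by $z(U)$, where
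\[
U=\begin{bmatrix}2q\lambda&-1\\2q-1&0\end{bmatrix}
\]
has characteristic polynomial $\chi$. By the Cayley--Hamilton theorem, $\vartheta(n)$ obeys the second-order recurrence with characteristic roots $z(w_\pm)$. So does $u_n(\lambda)$.

The initial values $\vartheta(1)=(1-q)\theta$ and $\vartheta(2)=(1-q)(1+2\omega q\lambda)\theta$ agree with $u_1=1$ and $u_2=1+2\omega q\lambda$. This proves the first identity. The coefficients of the recurrence are polynomial in $q$ and affine in $\lambda$, which gives the degree bound. At $\lambda=1$, the roots of $\chi$ are $1$ and $2q-1$, which gives the second identity.\hfill$\blacksquare$

\section*{Appendix B: Proof of Lemma \ref{lem:place}}

We use the Jacobian method; see \cite{CFGL}, where a nondegenerate weighting is found on every connected graph. We include a proof of the form that we need.

Write $W=I-L(v)$, where $L(v)$ is the Laplacian with edge weights $v$. In these coordinates, $\fS$ is a convex polytope with nonempty interior. By the matrix-forest theorem \cite{CS},
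\[
\det(xI+L(v))=x^S+\sum_{j=1}^{S-1}c_j(v)x^{S-j},\qquad c_j(v)=\sum_{|H|=j}\gamma(H)\prod_{e\in H}v_e.
\]
The sum is over spanning forests $H$ with $j$ edges, and $\gamma(H)>0$ is the product of the sizes of the components of $H$.

Number the edges of a spanning tree $1,\dots,S-1$. Give edge $i$ weight $t^i$, and give all other edges weight zero. As $t\downarrow0$, the monomial $v_1\cdots v_j$ dominates $c_j$, so
\[
\frac{v_i}{c_j}\,\frac{\partial c_j}{\partial v_i}\longrightarrow\begin{cases}1,&i\le j,\\0,&i>j.\end{cases}
\]
The limit is an invertible triangular matrix. Hence $\det(\partial c_j/\partial v_i)_{i,j<S}$ is a nonzero polynomial in $v$. Choose an interior point $W^1$ of $\fS$, within $\delta/2$ of $W^0$, at which it does not vanish.

By the inverse function theorem, every neighborhood of $W^1$ realizes all sufficiently nearby coefficient vectors $(c_j)$. The coefficients depend continuously on the eigenvalues. So every list of $S-1$ reals close enough to the nontrivial spectrum of $W^1$ is the nontrivial spectrum of some $W\in\fS$ with $\|W-W^0\|<\delta$. Within this set of lists, choose a product of nonempty open intervals $I_2\times\dots\times I_S$ whose closures avoid $\pm\lambda_q$. Any list in the product gives (i) and (ii).

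Suppose that $I_i\subset(-\lambda_q,\lambda_q)$. As $\lambda$ runs over $I_i$, the point $z(w)$ traces a circular arc. A ray meets a circle at most twice, so $\arg z(w)$ is not constant on $I_i$. Since $\arg(1+w)$ is bounded, the continuous phase $A_n$ varies by more than $\pi$ on $I_i$ for all large $n$. By \eqref{eq:osc}, $u_n$ then has a zero in $I_i$. Choosing such a zero in each of these intervals gives (iii).\hfill$\blacksquare$

\section*{Appendix C: Proof of Lemma \ref{lem:filter}}

(a) Put $M=CN(1+\log(T+1))\ge N$. At each time, the squared norm $\xi$ of the whitened noise is chi-squared with $N$ degrees of freedom. Hence
\[
\mathcal{P}(\xi\ge5M)\le e^{-5M/3}\,\mathbb{E}e^{\xi/3}=e^{-5M/3}3^{N/2}\le e^{-M}.
\]
By a union bound, with the stated probability $\xi<5M$ at all times $0,\dots,T$. The numbers $\theta_t^i(x)$ are nonnegative, so on this event
\[
\|\theta_t(x)\|\le\sum_i\theta_t^i(x)\le S\Big(\frac{10M\lambda_{sup}+8\mu_{sup}^2}{\lambda_{inf}}+N\log\lambda_{sup}\Big)\le\frac K2SM
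\]
for a suitable $K$. Let $d=\frac K2SM\|\Phi-J\|$. Every log-likelihood is perturbed by at most $d/2$.

The unnormalized posterior is a sum of nonnegative weights over state paths, and each weight changes by a factor within $e^{\pm(T+1)d/2}$. After normalization, $\widetilde\pi_t^k\ge e^{-(T+1)d}\pi_t$ entrywise. Therefore $\Delta_T(\Phi)\le2(T+1)d$.

(b) Let the states $X_t=\pm1$ be independent and uniform, and let $y_t^i\sim\mathcal{N}(X_t\sqrt{e/S},\,e)$. Condition on $X_0$. The local log-likelihood ratios $\Lambda_i$ at time $0$ are independent, with law $\mathcal{N}(2X_0/S,4/S)$. The centralized log-odds are $\Lambda=\sum_i\Lambda_i$. Those of sensor $k$ are $\Lambda+D$, where
\[
D=S\sum_i(\Phi-J)_{ki}\Lambda_i .
\]
Assume $\Phi\ne J$, and let $k$ index a row of $\Phi-J$ of largest norm. Then $D$ is Gaussian with standard deviation at least $2\|\Phi-J\|$, so $\mathcal{P}(|D|\le\|\Phi-J\|/2)<0.2$. Also $\mathcal{P}(|\Lambda|>6)<0.05$. Outside these two events,
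\[
\|\pi_0-\widetilde\pi_0^k\|_1=\Big|\tanh\frac{\Lambda+D}2-\tanh\frac\Lambda2\Big|\ge\frac{\min\{1,\|\Phi-J\|\}}{4\cosh^2(7/2)},
\]
as required.\hfill$\blacksquare$

\section*{Appendix D: Proof of Theorem \ref{thm:rgg}}

With probability tending to one, two sensors are at Euclidean distance more than $1$, and so at graph distance more than $1/r$. If $n\le1/r$, the corresponding entry of $\Phi_n$ vanishes, and $\|g\Phi_n-J\|\ge1/S$. This gives the lower bound.

Let $m$ be the least odd integer with $m\ge3/r$, so that $m\le4/r$. Put $\ell=3m$ and $n=12\ell\le144/r$. By Theorem \ref{thm:universal}, it suffices to find $W\in\fS$ with nontrivial spectrum in $Z_n$. Write
\[
S=\ell mf+R,\qquad f\triangleq\big\lfloor(S-\sqrt S)/(\ell m)\big\rfloor .
\]
As $S\to\infty$, we have $R\to\infty$ and $R/f\to0$, and we may assume $f\ge m$. We first build a matrix on $\ell mf$ sensors, and then attach the other $R$.

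\medskip\noindent\textbf{Step 1: Glued cycles.}
We glue copies of a cycle, in the manner of Laakso graphs \cite{RS}. Let $\mathcal{U}=\mathbb{Z}_m\times\mathbb{Z}_f$ and $\mathcal{V}=\mathbb{Z}_\ell\times\mathcal{U}$. On $\mathbb{R}^{\mathcal U}$, let $\Pi_0$ average over the second coordinate, let $\Pi_m$ average over the first, and let $\Pi_p=I$ for all other positions $p\in\mathbb{Z}_\ell$. Define a matrix $B$ on $\mathcal V$ whose only nonzero blocks are
\[
B_{p,p+1}=B_{p+1,p}=\tfrac12\Pi_p\Pi_{p+1}.
\]
It is symmetric and stochastic.

The projections $\Pi_0$ and $\Pi_m$ commute, and a joint eigenbasis splits $B$ into $\ell\times\ell$ blocks. The constant vector gives the simple random walk on the odd cycle $\mathbb{Z}_\ell$. Every other basis vector is annihilated by $\Pi_0$, by $\Pi_m$, or by both. Its block is the cycle with the edges at the corresponding positions deleted. The components of such a block are isolated points, with eigenvalue $0$, and paths on $dm-1$ vertices with $d\in\{1,2,3\}$, with eigenvalues $\cos(\pi j/(dm))$, $0<j<dm$. Hence the nontrivial eigenvalues of $B$ lie in
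\begin{equation}\label{eq:grid}
\{0,\pm x_1,\dots,\pm x_{\ell-1}\}\subset Z_n,\qquad x_j\triangleq\cos\frac{\pi j}{2\ell}=\cos\frac{2\pi\cdot3j}{n}.
\end{equation}
The $f$ rows of $B$ indexed by $\mathcal{V}_0\triangleq\{0\}\times\{0\}\times\mathbb{Z}_f$ are identical.

\medskip\noindent\textbf{Step 2: Embedding in the square.}
We assign an ordering of $\mathcal U$ to each position. At $p=0$, use the lexicographic order. At $p=m$, use the lexicographic order with the two coordinates exchanged. In both cases, each set averaged by $\Pi_p$ is an interval of at most $f$ ranks.

Odd--even transposition sorting \cite[\S5.3.4]{Knuth} transforms any ordering of $mf$ items into any other in $mf$ rounds, and moves each item by at most one rank per round. Taking every $f$-th round defines the orderings for $0\le p\le m$. Reverse this sequence for $m\le p\le2m$, and keep the initial ordering for $2m\le p\le3m$. Ranks change by at most $f$ between consecutive positions. At most one of $\Pi_p,\Pi_{p+1}$ differs from $I$, so the two ends of a nonzero entry of $B$ have ranks differing by less than $2f$.

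Set aside the $R$ sensors nearest the origin. Split the others, by abscissa, into $\ell$ groups of size $mf$. From left to right, assign the groups the positions $0,1,-1,2,-2,\dots$. Within each group, match increasing ordinates to increasing ranks.

Since $R=o(S)$, the empirical measure of these sensors converges in probability to area, uniformly over axis-parallel rectangles. As $m$ is fixed, the following statements hold up to errors that tend to zero uniformly, in probability. The $i$-th group has abscissae in $[(i-1)/\ell,i/\ell]$, a sensor of rank $j$ has ordinate $j/(mf)$, and the sensors set aside lie at the origin.

The two ends of a nonzero entry of $B$ thus differ by at most $1/m+o(1)$ horizontally and $2/m+o(1)$ vertically. They are adjacent, because $\sqrt5/m<r$. Moreover, $\mathcal{V}_0$, its neighbors under $B$, and the $R$ sensors set aside all lie within $o(1)$ of $[0,1/m]\times[0,2/m]$. They therefore form a clique. We will change $B$ only within this clique.

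\medskip\noindent\textbf{Step 3: A positive matrix with prescribed spectra.}
We use the classical arrow matrix construction \cite{BG}. Let $P,Q$ be monic polynomials with real, strictly interlacing roots and $\deg P=\deg Q+1$. Then
\[
\frac{P(\lambda)}{Q(\lambda)}=\lambda-h-\sum_{\nu:\,Q(\nu)=0}\frac{b_\nu^2}{\lambda-\nu}\quad\text{with all }b_\nu>0,
\qquad\text{and we set}\quad
\mathcal{A}(P,Q)\triangleq\begin{bmatrix}h&b^T\\ b&\diag(\nu)\end{bmatrix}.
\]
Index the first coordinate by $0$. This matrix has characteristic polynomial $P$, and deleting coordinate $0$ leaves characteristic polynomial $Q$. It depends continuously on $(P,Q)$.

Let $\nu_0=\cos(2\pi/n)$, and $\nu_j=\cos(2\pi(3j-1)/n)$ for $1\le j\le\ell$. For $y\in(\nu_1,\nu_0)$, define
\[
P_y(\lambda)=(\lambda-1)\,\lambda\,(\lambda^2-y^2)\prod_{j=1}^{\ell-1}(\lambda^2-x_j^2),\qquad
Q_0(\lambda)=(\lambda-\nu_0)\prod_{j=1}^{\ell}(\lambda^2-\nu_j^2).
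\]
Their roots strictly interlace, and those of $Q_0$ lie in $Z_n$. Fix $y_0\in(\nu_1,\nu_0)$. We claim that some orthogonal matrix $O$, fixing coordinate $0$, makes all entries of $\Gamma_0\triangleq O\mathcal{A}(P_{y_0},Q_0)O^T$ positive.

First, $h=1-\nu_0>0$. Next, $P_{y_0}/Q_0$ is an odd function times $(1-\lambda)/(\nu_0-\lambda)$. The latter factor is positive and increasing for $\lambda<\nu_0$, so $b_{\nu_j}>b_{-\nu_j}$ for $j\ge1$. Replace each pair of basis vectors indexed by $\pm\nu_j$ by their normalized sum and difference. The border then has the positive entries $b_{\nu_0}$ and $(b_{\nu_j}\pm b_{-\nu_j})/\sqrt2$. The lower block becomes $(\nu_0)\oplus H$, where
\[
H=\bigoplus_{j=1}^{\ell}\begin{bmatrix}0&\nu_j\\ \nu_j&0\end{bmatrix}.
\]
Let $v$ be the positive constant unit vector on the coordinates of $H$. The vector $v'=(\nu_0I-H)v$ has positive entries. Rotate the basis vector of $\nu_0$ towards $v$ by an angle $\alpha$. The lower block becomes
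\[
\begin{bmatrix}\nu_0+\mathcal{O}(\alpha^2)&\alpha v'^T+\mathcal{O}(\alpha^3)\\[2pt]
\alpha v'+\mathcal{O}(\alpha^3)&H+\frac{\alpha^2}{2}(vv'^T+v'v^T)+\mathcal{O}(\alpha^4)\end{bmatrix}.
\]
For small $\alpha>0$, this block is positive and the border remains positive. This proves the claim.

The largest eigenvalue of $\Gamma_0$ is $1$. Let $\phi$ be its positive unit eigenvector. Taking the residue at $1$ of the $(0,0)$ entry of the resolvent gives $\phi_0^2=Q_0(1)/P_{y_0}'(1)$. Note that $\Gamma_0$ does not depend on $S$.

\medskip\noindent\textbf{Step 4: Fitting this matrix to $R$ sensors.}
Choose positive integers $a_0,\dots,a_{2\ell+1}$ with sum $R$ and $a_i/R\to\phi_i^2$. Put $t=a_0/f$, which tends to zero, and let
\[
G(\lambda)=\frac1f\,\mathbf{1}_{\mathcal{V}_0}^T(\lambda I-B)^{-1}\mathbf{1}_{\mathcal{V}_0}.
\]
The poles of $G$ are simple, and by \eqref{eq:grid} they are roots of $P_y$. The residues are nonnegative and sum to one, and the residue at $1$ is $f/|\mathcal V|$. Thus $P_yG$ is a monic polynomial of degree $2\ell+1$, with coefficients bounded independently of $S$. Define the monic polynomial
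\begin{equation}\label{eq:Q}
Q\triangleq(1+t)Q_0-tP_yG.
\end{equation}
We choose $y$ so that $Q(1)/P_y'(1)=a_0/R$. This equation reads
\[
(1+t)\frac{Q_0(1)}{P_y'(1)}=\frac{a_0}{R}+\frac{a_0}{|\mathcal V|}.
\]
The right side tends to $\phi_0^2$, and $P_y'(1)$ is a fixed positive multiple of $1-y^2$. So for large $S$ there is a solution, and $y\to y_0$.

Now $(P_y,Q)\to(P_{y_0},Q_0)$. For large $S$, the roots are therefore still real and strictly interlacing, and $O\mathcal{A}(P_y,Q)O^T\to\Gamma_0$. The positive unit eigenvector of this matrix for the eigenvalue $1$ tends to $\phi$, and its coordinate $0$ equals $\sqrt{a_0/R}$ exactly. Hence a rotation that fixes coordinate $0$ and tends to the identity maps it to $(\sqrt{a_i/R})_i$.

Conjugating by this rotation gives a symmetric matrix $\Gamma$, which is positive for large $S$ and fixes $(\sqrt{a_i})_i$. Its characteristic polynomial is $P_y$, and deleting coordinate $0$ leaves characteristic polynomial $Q$.

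\medskip\noindent\textbf{Step 5: Gluing.}
By a \emph{weighted chain} we mean a list of positive integer class sizes $s_i$, together with a symmetric nonnegative matrix $Y$ with row sums $s_i$. Its \emph{expansion} has $s_i$ sensors in class $i$, and entry $Y_{ij}/(s_is_j)$ between any sensor of class $i$ and any sensor of class $j$. The expansion is symmetric and stochastic. Its eigenvalues are the roots of $\det(\lambda\diag(s)-Y)$, together with zeros.

The matrix $B$ is the expansion of a weighted chain in which $\mathcal{V}_0$ is class $0$ and all other classes are singletons. A second weighted chain has sizes $a_i$ and matrix $(\sqrt{a_ia_j}\,\Gamma_{ij})$. Let $D_1,D_2$ be the determinants of these two chains, and let $E_1,E_2$ be the minors obtained by deleting class $0$. With $A=\prod_{i\ge1}a_i$, we have
\[
E_1=D_1G/f,\qquad D_2=a_0AP_y,\qquad E_2=AQ.
\]

Identify the two classes $0$, adding their sizes and their rows and columns. This gives a weighted chain of total size $S$. The two parts share only class $0$, so by \eqref{eq:Q} its determinant is
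\[
D_1E_2+E_1D_2=AD_1\,(Q+tP_yG)=A(1+t)\,D_1Q_0 .
\]
Let $W$ be its expansion, with the $R$ sensors set aside as the new sensors. The eigenvalue $1$ of $W$ is simple. Every other eigenvalue is zero, a nontrivial eigenvalue of $B$, or a root of $Q_0$, and so lies in $Z_n$. Every nonzero entry of $W$ is either a nonzero entry of $B$ or lies within the clique of Step 2. Hence $W\in\fS$ with probability tending to one.\hfill$\blacksquare$

\end{document}
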